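# THE STRUCTURE OF OPTIMAL CONTROLS OF BOUNDED VARIATION IN ELLIPTIC PROBLEMS WITH SMOOTH TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation costs are used in optimal control because they are expected to produce piecewise constant controls. We examine this expectation for linear elliptic equations with smooth coefficients, $\mathrm L^2$ tracking and the Euclidean total variation, on smooth simply connected domains in two and three dimensions. For every target of class $\mathrm C^{2,1}$, the optimal control is a Lipschitz function plus an absolutely convergent series of jumps across disjoint $\mathrm C^2$ hypersurfaces. In particular, its derivative has no Cantor part. This can fail for targets of class $\mathrm C^{2,\gamma}$, $\gamma<1$. Moreover, for a nonempty open set of $\mathrm C^3$ targets, the optimal control has both a continuously differentiable ramp and an infinite sequence of jumps, whose heights decay with the universal asymptotic ratio $0.3194\ldots$ The proofs rest on an exact reduction of the optimality system to a one-dimensional obstacle problem of order six.

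## 1. Introduction

We investigate the solution of the optimal control problem

$$
\begin{cases}\displaystyle\min_{u\in \mathrm{BV}(\Omega)}\ \frac12\|y-z\|_{\mathrm L^2}^2+\alpha|Du|(\Omega)\\ \text{s.t. } Ay=u.\end{cases}\tag{$\mathcal P$}
$$

Throughout, $\alpha>0$, the domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and simply connected with $\mathrm C^\infty$ boundary, and $|Du|$ is the total variation with respect to the Euclidean norm. The operator $A=-\sum a_{ij}\partial_i\partial_j+\sum a_i\partial_i+a_0$ is uniformly elliptic with coefficients in $\mathrm C^\infty(\overline\Omega)$. We assume that $A$, and hence its formal adjoint $A^*$, is an isomorphism from $\mathrm H^2(\Omega)\cap \mathrm H^1_0(\Omega)$ onto $\mathrm L^2(\Omega)$.

Clason and Kunisch [11] treated problems of this type by Fenchel duality, in order to understand how their solutions differ structurally from those for quadratic costs. They found that the control is locally constant where the constraint on the predual variable is inactive, and their computations show piecewise constant controls. Optimality conditions for semilinear equations are given in [8]. These conditions do not describe the control on the active set, where $Du$ could be a jump, an absolutely continuous measure, or a measure of Cantor type.

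For finitely many observations, piecewise constant solutions exist by the representer theorems of [4,6], which do not apply to $(\mathcal P)$. Otherwise, a finite number of interfaces is usually a hypothesis. It underlies the error estimates in [16], the stability results in [13] and the linear convergence rate in [12]. Without such a hypothesis, it is known that the solution is bounded [7] and that each level set solves a prescribed mean curvature problem (*cf.* [10,12]). In image denoising, different level sets have different prescribed curvatures, which prevents the creation of jumps [9]. In $(\mathcal P)$, all level sets solve the *same* problem, and this argument is unavailable.

We prove three results that require no a priori knowledge of the number of interfaces.

1. If $z\in \mathrm C^{2,1}(\overline\Omega)$, the optimal control is of the form
$$u=v+\sum_i h_i\chi_{E_i},\qquad v\text{ Lipschitz},\quad h_i>0,\quad\sum_ih_i<\infty,$$
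where the relative boundaries of the $E_i$ are disjoint $\mathrm C^2$ hypersurfaces (Thm. 3.2). In particular, $u\in\mathrm{SBV}(\Omega)$. The class $\mathrm C^{2,1}$ cannot be replaced by any $\mathrm C^{2,\gamma}$ with $\gamma<1$.

2. Let $z\in \mathrm C^3(\overline\Omega)$, and consider a non-isolated level surface which does not meet $\partial\Omega$ and at which $u$ is not flat to first order. On each side of it, the control is constant, or is a $\mathrm C^1$ ramp, or *chatters* (Thm. 4.4). In the last case it has a sequence of jumps whose heights and distances to the surface decay with the asymptotic ratio
$$\rho=0.319488\ldots,\qquad \rho+\rho^{-1}=1+\sqrt6 .\tag{1.1}$$

3. For every $\Omega$, $A$ and $\alpha$, the targets for which a ramp borders on chattering at such a surface form a nonempty open subset of $\mathrm C^3(\overline\Omega)$ (Thm. 4.6). Thus neither $v$ nor the infinite sum can be removed, even for generic smooth targets.

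The idea is as follows. Near a level surface, all other level surfaces belong to a single foliation $(\Gamma_s)$. Let $e(s)\ge0$ be the excess of the prescribed curvature energy of $\Gamma_s$. Its fifth derivative contains the fourth normal derivative of the adjoint state. Since $\Gamma_s$ is compact, tangential derivatives can be integrated by parts, and the optimality system turns this term into the value of the control on $\Gamma_s$. The outcome is an obstacle problem of order six for $e$.

The construction of such foliations is a standard device for stable minimal surfaces (*e.g.*, [5]). With constant coefficients, the obstacle problem is the optimality system of Robbins' example of a third order state constraint [20], from which the self-similar solution behind (1.1) originates. For the robustness of chattering in ordinary differential equations, see [18]. Our Lemma 4.1 is an energy argument in the spirit of [3].

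The remainder of this section collects known results. Section 2 derives the one-dimensional problem, Section 3 proves the decomposition of the control, and Section 4 treats ramps and chattering. The self-similar solution is verified in the appendix.

### 1.1. Notations and background

We fix $\gamma\in(0,1)$. The letter $C$ denotes positive constants which may change from line to line.

#### 1.1.1. *Functions of bounded variation*

We follow [2]. The perimeter of $E$ in $\Omega$ is $P(E)=|D\chi_E|(\Omega)$, and the coarea formula reads $|Du|=\int_{\mathbb R}|D\chi_{\{u>t\}}|\,\mathrm dt$. The space $\mathrm{SBV}(\Omega)$ consists of those $u\in\mathrm{BV}(\Omega)$ for which $Du$ has no Cantor part.

#### 1.1.2. *Sets of prescribed mean curvature*

For $g\in \mathrm C^1(\overline\Omega)$, we call $E\subset\Omega$ *$g$-minimal* if it minimizes $P(E)-\int_Eg$. We write $\Gamma_E$ for the closure in $\overline\Omega$ of the support of $D\chi_E$. Since $n\le3$, the following holds.

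**(R1)** If $E$ is $g$-minimal, then $\Gamma_E$ is a compact embedded $\mathrm C^{2,\gamma}$ hypersurface, possibly empty, with $E$ on one side of it. Its boundary is $\Gamma_E\cap\partial\Omega$, and there it meets $\partial\Omega$ orthogonally.

**(R2)** Let $g_k\to g$ in $\mathrm C^1(\overline\Omega)$ and let $E_k$ be $g_k$-minimal. Then a subsequence converges in $\mathrm L^1$ to a $g$-minimal set $E$. Along it, $\Gamma_{E_k}$ eventually consists of exactly one graph over each component of $\Gamma_E$. These graphs converge in $\mathrm C^1$, with $E_k$ on the same side as $E$.

These are the regularity and compactness theorems for almost minimizers of the perimeter, combined with Schauder estimates. See [19,21] for the interior and [14,15] for the boundary. The boundary case also reduces to [21] by reflection across $\partial\Omega$.

#### 1.1.3. *Elliptic estimates*

We use the $\mathrm L^q$ and Schauder theory of [1]. The operator $K=A^{-*}A^{-1}$ solves the regular elliptic problem $AA^*w=v$ with $w=A^*w=0$ on $\partial\Omega$. By [17], its Green function satisfies
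$$|\nabla_x^j\mathcal K(x,x')|\le C|x-x'|^{4-n-j},\qquad j=3,4.\tag{1.2}$$

**Lemma 1.1.** *If $x_0\in\overline\Omega$ and $|v(x)|\le|x-x_0|^\gamma$ a.e., then $|\nabla^3Kv(x)-\nabla^3Kv(x_0)|\le C|x-x_0|$ on $\overline\Omega$, with $C$ independent of $x_0$ and $v$.*

*Proof.* Let $d=|x-x_0|$, and join $x$ to $x_0$ in $\overline\Omega$ by a path of length at most $C_0d$. In the Green representation, the region $|x'-x_0|\le2C_0d$ contributes at most $Cd$, by (1.2) with $j=3$. Its complement contributes at most $Cd\int_\Omega|x'-x_0|^{\gamma-n}\,\mathrm dx'$, by (1.2) with $j=4$. $\square$

## 2. Optimality conditions and their reduction

We first show that the level surfaces of the optimal control form a lamination, and then derive the one-dimensional problem in Section 2.2.

### 2.1. Level sets of the optimal control

**Proposition 2.1.** *Let $z\in \mathrm C^{2,\gamma}(\overline\Omega)$ and $f:=Az$. Problem $(\mathcal P)$ has a unique solution $u$. It is characterized by the property that $g:=\alpha^{-1}(A^{-*}z-Ku)$ satisfies*
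$$\int_\Omega gv\le|Dv|(\Omega)\quad\text{for all }v\in\mathrm{BV}(\Omega),\qquad\int_\Omega gu=|Du|(\Omega).\tag{2.1}$$
*The norm $\|u\|_{\mathrm L^\infty}$ is locally bounded in $z$, the pair $(u,g)\in \mathrm L^q\times \mathrm W^{4,q}$ depends continuously on $z$ for every $q<\infty$, and*
$$\alpha AA^*g=f-u.\tag{2.2}$$
*All level sets $\{u>t\}$ and $\{u\ge t\}$ are $g$-minimal.*

*Proof.* The operator $A^{-1}:\mathrm L^1\to \mathrm L^2$ is bounded and injective, since $\mathrm H^2\subset \mathrm C(\overline\Omega)$. Hence the functional is strictly convex and, by the Poincaré inequality, coercive on $\mathrm{BV}(\Omega)$. Existence, uniqueness and continuous dependence in $\mathrm L^1$ follow by compactness. Condition (2.1) says that $g$ is a subgradient of the total variation at $u$.

By (2.1), $\int_\Omega g=0$ and $P(E)\ge\int_Eg$ for all $E$. The coarea formula gives equality for almost all sets $\{u>t\}$, and lower semicontinuity extends it to all level sets. If $m$ is the smaller of the measures of such a set and its complement, the relative isoperimetric inequality yields $m^{1-1/n}\le C\|g\|_{\mathrm L^\infty}m$. Thus $m$ is zero or bounded away from zero, and Chebyshev's inequality bounds $\|u\|_{\mathrm L^\infty}$ (*cf.* [7]). The remaining claims follow from elliptic regularity. $\square$

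In particular, $g\in \mathrm C^{3,\gamma}(\overline\Omega)$. A *leaf* of $u$ is a connected component of $\Gamma_E$, where $E$ is one of the level sets in Proposition 2.1. These sets form a closed family in $\mathrm L^1$, so the union $\Lambda$ of all leaves is compact by (R2). By the coarea formula, $Du$ vanishes outside $\Lambda$. A leaf is *isolated* if it has a neighborhood meeting no other leaf, and is a *limit leaf* otherwise.

Let $\Gamma$ be a component of $\Gamma_E$ for a $g$-minimal set $E$. Approximate $\Gamma$ in $\mathrm C^1$ by a smooth hypersurface $\Sigma$ with $\partial\Sigma\subset\partial\Omega$, and follow the flow of a smooth transversal vector field tangent to $\partial\Omega$. This gives smooth coordinates $(\xi,t)\in\Sigma\times[-1,1]$ on a neighborhood of $\Gamma$ in $\overline\Omega$. In them, $\Gamma$ is a graph $t=\psi^\Gamma(\xi)$, and $E$ lies locally below it. We normalize the measure on $\Sigma$ to have mass one.

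Up to a constant, the energy of the set obtained by moving $\Gamma$ to a nearby graph $\psi$ is
$$\mathcal F(\psi)=\mathcal A(\psi)-\int_\Sigma\int_0^{\psi(\xi)}G(\xi,t)\,\mathrm dt\,\mathrm d\xi,\qquad\mathcal A(\psi)=\int_\Sigma\omega(\xi,\psi,\nabla\psi)\,\mathrm d\xi .$$
Here $G$ is $g$ multiplied by the Jacobian of the coordinates. The area integrand $\omega(\xi,t,\zeta)$ is smooth with $\omega_{\zeta\zeta}>0$. We identify $\mathcal F'(\psi)$ with the pair
$$\big(-\operatorname{div}\omega_\zeta+\omega_t-G(\cdot,\psi),\ \ \omega_\zeta\cdot\nu_{\partial\Sigma}\big),\tag{2.3}$$
whose second entry is absent if $\partial\Sigma=\emptyset$.

**Lemma 2.2.** *Let $E\subset E'$ be $g$-minimal. Components of $\Gamma_E$ and $\Gamma_{E'}$ which meet are equal and have the same orientation. In particular, distinct leaves are disjoint.*

*Proof.* At a common point, the inclusion and (R1) force the outer normals to agree. Nearby, both surfaces are graphs $\psi\le\psi'$ for which (2.3) vanishes. The difference $\psi'-\psi$ solves a linear elliptic equation with a homogeneous oblique boundary condition. By the strong maximum principle and Hopf's lemma, it vanishes near the common point. The intersection is therefore open and closed in both components. $\square$

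**Lemma 2.3.** *Let $\Gamma$ be a leaf for the target $z_0$, and let $\varepsilon>0$. There are neighborhoods $O$ of $\Gamma$ and $\mathcal N$ of $z_0$ in $\mathrm C^{2,\gamma}(\overline\Omega)$ with the following property. For $z\in\mathcal N$, every leaf meeting $O$ is a graph $\psi$ with $\|\psi-\psi^\Gamma\|_{\mathrm C^1}<\varepsilon$, and its level set lies locally below it.*

*Proof.* Otherwise there are $z_k\to z_0$ and offending leaves containing points $x_k\to x\in\Gamma$. They belong to level sets $E_k$ of $u_k$ at bounded levels $t_k$. Along a subsequence, $t_k\to t$ and $E_k\to E$ as in (R2). Then $x\in\Gamma_E$ and $\{u_0>t\}\subset E\subset\{u_0\ge t\}$, so $E$ is comparable by inclusion with every level set of $u_0$. By Lemma 2.2, $\Gamma$ is a component of $\Gamma_E$ with the same orientation. Now (R2) gives a contradiction. $\square$

### 2.2. The reduced problem

Set $X=\mathrm W^{2,4}(\Sigma)\subset \mathrm C^1(\Sigma)$. Choose smooth vector fields $V_1,\dots,V_N$ spanning each tangent space of $\Sigma$. Let $V^\beta$ denote a product of $|\beta|$ factors from $\partial_t,V_1,\dots,V_N$. Given graphs $\psi_s$, we write
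$$\widehat H_s(\xi)=H(\xi,\psi_s(\xi)),\qquad\Theta_s=\big(\widehat{(V^\beta G)}_s\big)_{|\beta|\le3},$$
and measure $\Theta_s$ in the supremum norm.

**Theorem 2.4.** *Let $\Gamma$ be a leaf for the target $z_0\in \mathrm C^{2,\gamma}(\overline\Omega)$. There are a bounded open interval $I\ni0$ and a neighborhood $\mathcal N$ of $z_0$ such that the following holds for all $z\in\mathcal N$.*

(i) *There is a curve $s\mapsto\psi_s$ in $\mathrm C^3(\overline I;X)$ with $\partial_s\psi_s>0$, and with $\psi_0=\psi^\Gamma$ if $z=z_0$. Its graphs $\Gamma_s$, $s\in I$, are the level surfaces $\{\tau=s\}$ of a $\mathrm C^1$ function $\tau$ with $\nabla\tau\ne0$ on a relatively open set $T\subset\overline\Omega$.*

(ii) *In $T$ we have $u=U\circ\tau$ with $U$ nonincreasing. The leaves meeting $T$ are exactly the $\Gamma_s$ with $s\in\operatorname{supp}DU$.*

(iii) *There are $e\in \mathrm W^{5,\infty}(I)$ and a positive $c\in \mathrm C^2(\overline I)$ such that*
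$$e\ge0,\qquad e=0\ \text{ on }\operatorname{supp}DU,\qquad e^{(5)}=c\,(U-F),\tag{2.4}$$
*where*
$$F(s)=\int_\Sigma w(\psi_s,\Theta_s)\,\widehat f_s\,\mathrm d\xi+R(\psi_s,\Theta_s).\tag{2.5}$$
*The maps $w$ and $R$, with values in $\mathrm C(\Sigma)$ and $\mathbb R$, are independent of $z$. They are smooth and Lipschitz on a ball containing all $(\psi_s,\Theta_s)$.*

*Finally, $\psi\in \mathrm C^3(\overline I;X)$, $e\in \mathrm C^4(\overline I)$ and $c\in \mathrm C^2(\overline I)$ depend continuously on $z$.*

*Proof.* We shrink $I$ and $\mathcal N$ finitely many times without further mention.

*Step 1: The foliation.* For $z=z_0$, the form $Q(v)=\mathcal F''(\psi^\Gamma)[v,v]$ is nonnegative on $\mathrm H^1(\Sigma)$ and satisfies $Q(|v|)=Q(v)$. If $Q(v)=0$ and $v\neq0$, then $|v|$ solves the linearized equation and is positive by the maximum principle. Hence $\int v\neq0$. By Gårding's inequality, $Q$ is therefore coercive on functions of mean zero. This persists for $\mathcal F''(\psi)$ when $z\in\mathcal N$ and $\psi$ lies in a small $\mathrm C^1$ ball around $\psi^\Gamma$.

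Let $Y=\mathrm L^4(\Sigma)\times \mathrm W^{3/4,4}(\partial\Sigma)$. Since $\mathrm W^{1,4}(\Sigma)$ is an algebra of continuous functions, $\mathcal A':X\to Y$ is smooth near $\psi^\Gamma$. The map $(\psi,G)\mapsto G(\cdot,\psi)$ is of class $\mathrm C^3$ from $X\times \mathrm C^3$ to $\mathrm C(\Sigma)$. Consider the system
$$\mathcal F'(\psi)=(m,0),\qquad\int_\Sigma(\psi-\psi^\Gamma)=s\tag{2.6}$$
for $(\psi,m)\in X\times\mathbb R$. Its linearization at $(\psi^\Gamma,0)$ is Fredholm of index zero and injective by coercivity, hence invertible. The implicit function theorem gives solutions $(\psi_s,m(s))$ of class $\mathrm C^3$ in $(s,G)$. The derivative $\varphi_s=\partial_s\psi_s$ satisfies
$$\mathcal F''(\psi_s)[\varphi_s,v]=m'(s)\int_\Sigma v\quad\text{for all }v\in \mathrm H^1(\Sigma),\qquad\int_\Sigma\varphi_s=1.\tag{2.7}$$

For $z=z_0$, it follows that $\varphi_0$ is the unique minimizer of $Q$ among functions of mean one. Comparison with $|\varphi_0|/\int|\varphi_0|$ shows that $\varphi_0\ge0$. Since $m'(0)=Q(\varphi_0)\ge0$, the maximum principle and Hopf's lemma give $\varphi_0>0$ on all of $\Sigma$. Now (i) follows by continuity.

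*Step 2: The leaves belong to the foliation.* By Lemma 2.3, we may assume that every leaf meeting $T$ is a graph $\psi$ so close to $\psi^\Gamma$ that Step 1 applies with $s=\int(\psi-\psi^\Gamma)$. Since $\mathcal F'(\psi)=0$ and $\psi-\psi_s$ has mean zero,
$$(\mathcal F'(\psi)-\mathcal F'(\psi_s))(\psi-\psi_s)=0 .$$
Coercivity yields $\psi=\psi_s$.

All these leaves have their level set below them. Hence a level set has at most one boundary component in $T$, and its intersection with $T$ is $\emptyset$, $T$, or $\{\tau<s\}$. This proves (ii). In the last case, replacing $\{\tau<s\}$ by $\{\tau<s'\}$ cannot lower the energy. Thus
$$e(s):=\mathcal F(\psi_s)-\inf_{s'\in I}\mathcal F(\psi_{s'})$$
satisfies the first two relations in (2.4). By (2.6), $e'=m$.

*Step 3: The fifth derivative.* Call a quantity *admissible* if it is a smooth function of $(\psi_s,\Theta_s)$, this function being independent of $s$ and $z$. Differentiate (2.6) $j$ times, $1\le j\le3$. The highest derivatives appear under the linearized operator, which is invertible and admissible. All other terms involve only lower derivatives of $\psi_s$ and the functions $\widehat{\partial_t^iG}$ with $i\le j$. By induction, $\varphi_s$, $\partial_s\varphi_s$ and $\partial_s^2\varphi_s$ are admissible with values in $X$.

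We now drop the index $s$. By (2.7), $e''=\mathcal F''(\psi)[\varphi,\varphi]$ and $\mathcal F''(\psi)[\varphi,\partial_s\varphi]=0$. Therefore
$$e'''=\mathcal A'''(\psi)[\varphi,\varphi,\varphi]-\int_\Sigma\widehat{\partial_t^2G}\,\varphi^3 .\tag{2.8}$$
The map $(\xi,s)\mapsto(\xi,\psi_s(\xi))$ is a $\mathrm C^1$ diffeomorphism. For $H\in \mathrm W^{1,q}$, we thus have the weak derivatives
$$\partial_s\widehat H=\varphi\,\widehat{\partial_tH},\qquad V_i\widehat H=\widehat{V_iH}+(V_i\psi)\,\widehat{\partial_tH}.\tag{2.9}$$
Since $G\in \mathrm W^{4,q}$, we may differentiate (2.8) twice and obtain
$$e^{(5)}=-\int_\Sigma\widehat{\partial_t^4G}\,\varphi^5+R_1,\tag{2.10}$$
with the admissible remainder
$$R_1=\partial_s^2\big(\mathcal A'''(\psi)[\varphi,\varphi,\varphi]\big)-\int_\Sigma\Big(7\,\widehat{\partial_t^3G}\,\varphi^3\partial_s\varphi+\widehat{\partial_t^2G}\,\partial_s^2(\varphi^3)\Big).$$

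*Step 4: Use of the optimality system.* In our coordinates, (2.2) reads $\alpha LG=f-u$, where $L$ is a fourth order operator with smooth coefficients and positive principal symbol. Let $\sigma=\sigma_s>0$ be the value of this symbol on $\Gamma_s$ at the covector $\mathrm dt-\mathrm d\psi_s$.

The fields $V_i$ commute with $\partial_t$. The second identity in (2.9) therefore allows us to exchange the factors $V_i$ in a fourth derivative for factors $\partial_t$, one at a time. This gives
$$\widehat{LG}=\sigma\,\widehat{\partial_t^4G}+\sum_{i,\,|\beta|=3}b_{i\beta}\,V_i\widehat{V^\beta G}+\sum_{|\beta|\le3}b_\beta\,\widehat{V^\beta G},\tag{2.11}$$
where $\sigma$, $b_{i\beta}$ and $b_\beta$ are smooth functions of $(\xi,\psi,\nabla\psi)$.

Multiply (2.11) by $\varphi^5/\sigma$ and integrate over $\Sigma$. Each weight $b=b_{i\beta}\varphi^5/\sigma$ is admissible with values in $\mathrm W^{1,4}(\Sigma)$. For almost every $s$,
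$$\int_\Sigma b\,V_i\widehat{V^\beta G}=-\int_\Sigma\operatorname{div}(bV_i)\,\widehat{V^\beta G}+\int_{\partial\Sigma}b\,(V_i\cdot\nu_{\partial\Sigma})\,\widehat{V^\beta G},$$
and the right hand side is admissible. Since $\widehat u_s=U(s)$, we conclude that
$$\int_\Sigma\widehat{\partial_t^4G}\,\varphi^5=\int_\Sigma\frac{\varphi^5}{\alpha\sigma}\big(\widehat f-U(s)\big)+R_2$$
with $R_2$ admissible. Together with (2.10), this proves (iii) with
$$c=\int_\Sigma\frac{\varphi^5}{\alpha\sigma},\qquad w=\frac{\varphi^5}{\alpha\sigma c},\qquad R=\frac{R_2-R_1}{c}.\qquad\square$$

## 3. Regularity of optimal controls

Let $Z=\{e=0\}$, and let $Z'$ be the set of accumulation points of $Z$ in $I$. The signs in (2.4) force $U$ to follow $F$ on $Z'$:

**Lemma 3.1.** *Let (2.4) hold with $U$ nonincreasing and $F$ continuous, and let $s_0\in Z'$. Then $e^{(j)}(s_0)=0$ for $j\le4$, the function $U$ is continuous at $s_0$, and $U(s_0)=F(s_0)$. If $[s_0-2\delta,s_0+2\delta]\subset I$, then*
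$$\sup_{|s-s_0|\le\delta}|U(s)-U(s_0)|\le C\sup_{|s-s_0|\le2\delta}|F(s)-F(s_0)|,\tag{3.1}$$
*where $C$ depends only on $\max c/\min c$.*

*Proof.* Let $s_0=0$. The first claim follows from Rolle's theorem, so
$$0\le e(s)=\frac1{24}\int_0^s(s-t)^4c(t)\big(U(t)-F(t)\big)\,\mathrm dt .\tag{3.2}$$
Dividing by $s^5$ and letting $s\to0$ from either side gives $U(0+)\ge F(0)\ge U(0-)$. Since $U$ is nonincreasing, these three numbers agree. Now (3.2) with $s=2\delta$ yields
$$\int_0^{2\delta}(2\delta-t)^4c\,\big(U(0)-U\big)\,\mathrm dt\le\int_0^{2\delta}(2\delta-t)^4c\,\big(F(0)-F\big)\,\mathrm dt .$$
The left hand side is at least $\frac15\delta^5(\min c)(U(0)-U(\delta))$. The same argument with $s=-2\delta$ completes the proof. $\square$

We can now prove the main result.

**Theorem 3.2.** *Let $z\in \mathrm C^{2,\gamma}(\overline\Omega)$ and $Az\in \mathrm W^{1,r}(\Omega)$ for some $1\le r\le\infty$. Then the solution of $(\mathcal P)$ belongs to $\mathrm{SBV}(\Omega)$, and*
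$$u=v+\sum_ih_i\chi_{E_i},\qquad v\in \mathrm W^{1,r}(\Omega),\quad h_i>0,\quad\sum_ih_i<\infty .\tag{3.3}$$
*The sum is at most countable, and the $\Gamma_{E_i}$ are exactly the isolated leaves. They are disjoint compact connected $\mathrm C^{2,\gamma}$ hypersurfaces, orthogonal to $\partial\Omega$ where they meet it. At all other points of $\overline\Omega$, the control is continuous. In particular, if $z\in \mathrm C^{2,1}(\overline\Omega)$, then (3.3) holds with $v$ Lipschitz.*

*Proof.* Apply Theorem 2.4 at a leaf with $z_0=z$, and fix a compact interval $I'\subset I$ with $0$ in its interior. Write $F=F_1+F_2$ for the two terms in (2.5). The weight $w$ is of class $\mathrm C^1$ in $s$, so $F_1\in \mathrm W^{1,r}(I)$. The term $F_2$ involves $\nabla^3g$, including its boundary values, and at this point is only known to be Hölder continuous. We improve this on $Z'$.

Since $g\in \mathrm C^{3,\gamma}$ and $f\in \mathrm C^{0,\gamma}$, we have $F\in \mathrm C^{0,\gamma}(I)$. Let $s_0\in Z'\cap I'$ and $x_0\in\Gamma_{s_0}$. By (3.1) and the boundedness of $u$,
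$$|u(x)-U(s_0)|\le C|x-x_0|^\gamma\quad\text{for a.e. }x\in\Omega,$$
with $C$ independent of $s_0$ and $x_0$. In the decomposition
$$\alpha g=A^{-*}z-U(s_0)K1-K\big(u-U(s_0)\big),$$
the first two terms are bounded in $\mathrm C^{4}(\overline\Omega)$, and Lemma 1.1 applies to the third. Hence $|\nabla^3g(x)-\nabla^3g(x_0)|\le C|x-x_0|$. It follows that $\|\Theta_s-\Theta_{s_0}\|\le C|s-s_0|$, and thus
$$|F_2(s)-F_2(s_0)|\le C|s-s_0|\qquad\text{for }s\in I,\ s_0\in Z'\cap I'.$$

Let $\widetilde F_2$ be a Lipschitz function that agrees with $F_2$ on $Z'\cap I'$. The function $B=U-F_1-\widetilde F_2$ has bounded variation. By Lemma 3.1, it is continuous and zero at every point of $Z'\cap I'$. No such point lies on the boundary of $\{B>t\}$ for $t\ne0$, so $|DB|(Z'\cap I')=0$ by the coarea formula. Since $DU$ is supported in $Z$ and $Z\setminus Z'$ is countable, we obtain on $I'$
$$DU=(F_1+\widetilde F_2)'\chi_{Z'}\,\mathrm ds-\sum_{s\in Z\setminus Z'}h_s\delta_s,\qquad h_s\ge0,\quad\sum h_s\le2\|u\|_{\mathrm L^\infty}.\tag{3.4}$$
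Every atom of $DU$ is an isolated point of its support, and the converse is clear. Hence $u$ jumps exactly across the isolated leaves, by a constant on each, and is continuous elsewhere.

Finitely many sets $\tau^{-1}(\operatorname{int}I')$ cover the compact set $\Lambda$. By (3.4), $Du$ is therefore the sum of an $\mathrm L^r$ vector field and of jumps with summable heights $h_i$ across the isolated leaves. Since $\Omega$ is simply connected, each leaf separates it into two parts. Let $E_i$ be the part on the side of the larger trace. Then $v=u-\sum h_i\chi_{E_i}$ is bounded and has its gradient in $\mathrm L^r$. $\square$

Apart from its jumps, the optimal control thus inherits the $\mathrm W^{1,r}$ regularity of $Az$. The hypothesis $Az\in \mathrm W^{1,1}(\Omega)$ cannot be relaxed to $Az\in\mathrm{BV}(\Omega)$:

**Proposition 3.3.** *There is a target $z\in\bigcap_{\gamma<1}\mathrm C^{2,\gamma}(\overline\Omega)$ with $Az\in\mathrm{BV}(\Omega)$ for which $Du$ is nonzero and purely of Cantor type.*

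*Proof.* After a translation, $\Omega$ contains a closed ball of radius $2r_0$ around the origin. Set $d(x)=|x|-r_0$. Choose $\eta\in \mathrm C_c^\infty(\Omega\setminus\{0\})$ with $0\le\eta\le1$ and $\eta=1$ on $\{|d|\le r_0/2\}$.

Let $U_0$ be the nonincreasing Cantor function of the symmetric Cantor set in $[-r_0/2,r_0/2]$ whose intervals of generation $j$ have length $2^{-j}r_0/(j+1)$. It is singular and Hölder continuous with every exponent less than one. Put
$$u=U_0\circ d,\qquad g=\operatorname{div}p,\qquad z=A^{-1}u+\alpha A^*g,\tag{3.5}$$
with $p=\eta\nabla d$. Since $|p|\le1$ and $Du=-p\,|Du|$, condition (2.1) holds, and $u$ is optimal. The function $Az-u$ is smooth, and Schauder theory gives the regularity of $z$. $\square$

## 4. Ramps and chattering

We now describe how the two parts of (3.3) meet. A limit leaf $\Gamma$ is called *degenerate* if $u(x)-u|_\Gamma=o(\operatorname{dist}(x,\Gamma))$ as $x\to\Gamma$, and *interior* if $\Gamma\cap\partial\Omega=\emptyset$.

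### 4.1. The one-dimensional obstacle problem

If $F$ is Lipschitz, differentiation of (2.4) gives
$$e\ge0,\qquad e^{(6)}=\kappa-\mu,\qquad\mu\ge0,\qquad e\mu=0,\tag{4.1}$$
with $\mu=c|DU|$ and $\kappa=c'(U-F)-cF'$. This problem is invariant under $s\mapsto-s$.

For $\kappa=1$, it has a solution $e_*\in \mathrm W^{5,\infty}_{\rm loc}(\mathbb R)$ with the following properties (see the appendix). It vanishes on $(-\infty,0]$ and satisfies $e_*(\rho t)=\rho^6e_*(t)$. Its positive zeros are the points $\rho^j$, $j\in\mathbb Z$. At each of them, $e_*''>0$ and the corresponding measure $\mu_*$ has an atom.

**Lemma 4.1.** *Let $e\in \mathrm W^{5,\infty}$ solve (4.1) on an open interval on which $0<\kappa_0/2\le\kappa\le2\kappa_0$.*

(i) *If $a<b$ belong to $Z'$, then $e=0$ on $[a,b]$.*

(ii) *If $a<b$ belong to $Z$, then, with an absolute constant $C$,*
$$\kappa_0^2\,\big|\{e>0\}\cap[a,b]\big|^7\le C\max\{|e''e'''|(a),\,|e''e'''|(b)\}.\tag{4.2}$$

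*Proof.* The function $M=e''e'''-e'e^{(4)}+ee^{(5)}$ is continuous, equals $e''e'''$ on $Z$, and vanishes on $Z'$. Since $e\mu=0$,
$$M'=(e''')^2+\kappa e\ge0 .$$
This gives (i).

For (ii), let $(a',b')$ be a component of $\{e>0\}\cap[a,b]$, and set $N=\max\{|M(a')|,|M(b')|\}$. We claim that
$$N+\kappa_0^2(b'-a')^7\le C_1\big(M(b')-M(a')\big).\tag{4.3}$$
By scaling, let $\kappa_0=1$ and $(a',b')=(0,1)$. Testing $e^{(6)}\ge\frac12$ with a fixed bump function gives $1\le C\|e'''\|_{\mathrm L^2}$. Since $|e^{(6)}|\le2$, interpolation yields $\|e'''\|_{\mathrm L^\infty}\le C\|e'''\|_{\mathrm L^2}$. The same bound holds for $e''$, which has a zero in $(0,1)$. Hence $N+1\le C\|e'''\|^2_{\mathrm L^2}$, and (4.3) follows.

Let $N_0=\max\{|M(a)|,|M(b)|\}$. The intervals $(M(a'),M(b'))$ are disjoint. By (4.3), at most $4C_1$ components satisfy $2^{-j-1}N_0<N\le2^{-j}N_0$, and each has length at most $C(2^{-j}N_0/\kappa_0^2)^{1/7}$. Summation over $j\ge0$ proves (4.2). $\square$

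**Lemma 4.2.** *Let $e$ solve (4.1) near $0\in Z'$, with $|e^{(5)}(s)|\le C|s|$ and $\operatorname{ess\,lim}_{s\to0}\kappa=\kappa_0>0$. Then on some interval $(0,\delta)$, either $e>0$, or $e=0$, or the zeros of $e$ form a sequence $s_k\downarrow0$ with*
$$\frac{s_{k+1}}{s_k}\to\rho,\qquad\frac{\mu(\{s_{k+1}\})}{s_k}\to\kappa_0\,\mu_*(\{\rho\})>0 .\tag{4.4}$$

*Proof.* Suppose the first two alternatives fail for every $\delta$. By Lemma 4.1(i), the small positive zeros are isolated, so they form a sequence $s_k\downarrow0$. The functions $\tilde e_k(t)=e(s_kt)/(\kappa_0s_k^6)$ solve (4.1) with the measures $\tilde\mu_k(B)=\mu(s_kB)/(\kappa_0s_k)$. By (4.2),
$$t^7\le C\,|\tilde e_k''\tilde e_k'''|(t)\qquad\text{at every zero }t\in(0,1]\text{ of }\tilde e_k .\tag{4.5}$$

Along a subsequence, $\tilde e_k\to e_\infty$ in $\mathrm C^4([0,2])$ and $\tilde\mu_k\to\mu_\infty$ weakly in $(0,2)$. Extended by zero to $t<0$, with $\mu_\infty=\mathrm dt$ there, the limit solves (4.1) with $\kappa=1$. It satisfies $e_\infty(1)=e_\infty'(1)=0$, and $e_\infty''(1)>0$ by (4.5).

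Choose $\ell>0$ such that the solution $e_\ell(t)=\ell^6e_*(1+(t-1)/\ell)$, with measure $\mu_\ell$, has the same second derivative at $1$. The difference $e_\infty-e_\ell$ vanishes near $-\infty$, and it vanishes with its first two derivatives at $1$. Three integrations by parts give
$$\int_{-\infty}^1(e_\infty'''-e_\ell''')^2\,\mathrm dt=\int_{(-\infty,1)}(e_\infty-e_\ell)\,\mathrm d(\mu_\infty-\mu_\ell)\le0,$$
where the inequality follows from $e_\infty\mu_\infty=e_\ell\mu_\ell=0$. Thus $e_\infty=e_\ell$ on $(-\infty,1]$, and in particular $\ell\le1$.

If $\ell<1$, then $e_\infty=0$ and $\mu_\infty=\mathrm dt$ on $(0,1-\ell)$. The $\tilde e_k$ would then have zeros converging to $(1-\ell)/2$, contradicting (4.5). Hence $\ell=1$, and the whole sequence converges to $e_*$ in $\mathrm C^4([0,1])$.

For large $k$, the function $\tilde e_k$ is strictly convex near $\rho$ and near $1$, and positive between these neighborhoods. It has a zero near $\rho$ because $\mu_*$ has an atom there. This zero is unique and equals $s_{k+1}/s_k$, which proves (4.4). $\square$

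### 4.2. Classification of nondegenerate interior leaves

We need to control $\kappa$, also under perturbations of the target. Let us say that functions $H_k$ *converge at $\Gamma$* if, for every $x\in\Gamma$, the values $H_k(x')$ have a limit as $k\to\infty$ and $x'\to x$ outside a fixed null set. By compactness, this limit is continuous on $\Gamma$ and is attained uniformly. We consider targets such that
$$z_k\in \mathrm C^3(\overline\Omega),\qquad z_k\to z\ \text{ in }\mathrm C^{2,\gamma}(\overline\Omega),\qquad\nabla Az_k\ \text{ converges at }\Gamma .\tag{H}$$
This includes every sequence converging in $\mathrm C^3(\overline\Omega)$. We apply Theorem 2.4 with $z_0=z$ and mark the objects belonging to $z_k$ by the index $k$.

**Lemma 4.3.** *Let $\Gamma$ be a nondegenerate interior limit leaf for $z$, and let (H) hold. There are $\theta<0$ and $\kappa_0>0$ such that, as $k\to\infty$ and $s,s'\to0$,*
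$$\frac{F_k(s)-F_k(s')}{s-s'}\to\theta,\qquad\kappa_k(s)\to\kappa_0,\tag{4.6}$$
*the latter outside a null set.*

*Proof.* We first show that, for almost all $x,x'$ in a fixed neighborhood of $\Gamma$,
$$|\nabla^4g(x)-\nabla^4g(x')|\le C\big(|x-x'|^\gamma+|u(x)-u(x')|\big),\tag{4.7}$$
uniformly for targets close to $z$ in $\mathrm C^{2,\gamma}$.

Since $\partial\Sigma=\emptyset$ and $G$ is bounded in $\mathrm C^{3,\gamma}$, Schauder estimates for (2.6) bound $\psi_s$ in $\mathrm C^{5,\gamma}(\Sigma)$. Let $\chi_s$ be the characteristic function of $\{t<\psi_s(\xi)\}$, and set
$$W_s(\xi,t)=\frac{(\psi_s(\xi)-t)_+^4}{24\,\sigma_s(\xi)},\qquad W=\int_IW_s\,\mathrm d|DU|(s).$$
Each fourth derivative of $W_s$ is $\chi_s$ times a function bounded in $\mathrm C^{0,\gamma}$. The same holds for $LW_s$, where this function equals one on $\Gamma_s$. Hence $LW_s-\chi_s$ is bounded in $\mathrm C^{0,\gamma}$.

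In $T$, the control differs from $\int_I\chi_s\,\mathrm d|DU|(s)$ by a constant. Therefore $L(\alpha G+W)$ is bounded in $\mathrm C^{0,\gamma}$, and $\alpha G+W$ is bounded in $\mathrm C^{4,\gamma}$ near $\Gamma$. Finally,
$$\int_I|\chi_s(x)-\chi_s(x')|\,\mathrm d|DU|(s)=|u(x)-u(x')|$$
for almost all $x,x'$. Thus the fourth derivatives of $W$ obey the bound in (4.7), and (4.7) follows.

The monotone functions $U_k$ converge in $\mathrm L^1(I)$ to $U$, which is continuous at $0$. Hence $U_k(s)\to U(0)$ as $k\to\infty$ and $s\to0$. Combining this with (4.7) and the convergence $g_k\to g$ in $\mathrm W^{4,q}$, we see that $\nabla^4g_k$ converges at $\Gamma$.

By (2.9) and (H), the difference quotients in $s$ of $(\psi_{k,s},\Theta_{k,s},\widehat f_{k,s})$ now converge in norm as $k\to\infty$ and $s,s'\to0$. Formula (2.5) expresses $F_k$ as a fixed smooth function of this triple. This proves the first limit in (4.6) for some $\theta\in\mathbb R$. Since $F_k\to F$ uniformly, also $F'(0)=\theta$.

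If $\theta>0$, the integrand in (3.2) is negative for small $t>0$, which is impossible. If $\theta=0$, then (3.1) shows that $\Gamma$ is degenerate. Hence $\theta<0$. Since $U(0)=F(0)$, the second limit holds with $\kappa_0=-c(0)\theta$. $\square$

**Theorem 4.4.** *Let $z\in \mathrm C^3(\overline\Omega)$, and let $\Gamma$ be a nondegenerate interior limit leaf. On each side of $\Gamma$, exactly one of the following holds in a one-sided neighborhood.*

(a) *Plateau: $u$ is constant.*

(b) *Ramp: $u$ is of class $\mathrm C^1$ up to $\Gamma$, with nonvanishing gradient.*

(c) *Chattering: the leaves form a sequence $\Gamma^k\to\Gamma$ of isolated leaves, and $u$ is constant between consecutive ones. The jump heights $h_k$ satisfy, for every $x\in\Gamma$,*
$$\lim_{k\to\infty}\frac{h_{k+1}}{h_k}=\lim_{k\to\infty}\frac{\operatorname{dist}(x,\Gamma^{k+1})}{\operatorname{dist}(x,\Gamma^k)}=\rho .$$

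*Proof.* By symmetry, it suffices to consider $s>0$. Lemma 4.3 with $z_k=z$ shows that $F$ is Lipschitz near $0$ and that $\kappa$ has a positive essential limit there. By Lemma 3.1, $|e^{(5)}(s)|\le C|s|$, so Lemma 4.2 applies.

If $e>0$ on $(0,\delta)$, we obtain (a). If $e=0$ there, then $U=F$ is continuous. For small $\delta$, estimate (4.7) shows that $s\mapsto\Theta_s$, and hence $F$, is of class $\mathrm C^1$ on $[0,\delta]$. Since $F'(0)<0$, we obtain (b).

In the remaining case, (c) follows from (4.4), because $h_k=\mu(\{s_k\})/c(s_k)$ and $\operatorname{dist}(x,\Gamma_s)/s\to1/|\nabla\tau(x)|$. $\square$

### 4.3. Stability

We call a nondegenerate interior limit leaf a *chattering junction* if it has a ramp on one side and chattering on the other.

**Proposition 4.5.** *Let $\Gamma$ be an interior leaf for $z\in \mathrm C^{2,\gamma}(\overline\Omega)$ which has a ramp on one side and is a limit of isolated leaves from the other. If (H) holds, then $u_k$ has a chattering junction for all large $k$.*

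*Proof.* By symmetry, let the ramp lie in $\{s<0\}$. The leaf is nondegenerate, so Lemma 4.3 applies. Choose $J=(-\delta,\delta)$ such that $(-\delta,0]\subset\operatorname{supp}DU$ and, for large $k$,
$$F_k'\le\theta/2,\qquad\kappa_0/2\le\kappa_k\le2\kappa_0\qquad\text{a.e. in }J.$$
Fix an atom $s^*\in(0,\delta)$ of $DU$. By Lemma 3.1 it is an isolated zero of $e$, so $e(s^\circ)>0$ for some $s^\circ\in(0,s^*)$.

Since $DU_k\to DU$ weakly, the $e_k$ have zeros $a_k\to-3\delta/4$, $b_k\to-\delta/4$ and $s_k^*\to s^*$. Since $e_k\to e$ in $\mathrm C^4$, we have $e_k(s^\circ)>0$ for large $k$, while $e_k''e_k'''$ tends to zero at $a_k$ and $b_k$. By (4.2), the set $Z_k\cap[a_k,b_k]$ eventually has positive measure.

Lemma 4.1(i) now shows that $Z_k'\cap J$ is an interval of positive length, with right endpoint $t_k<s^\circ$. On this interval $U_k=F_k$, which has slope at most $\theta/2$. The graph with parameter $t_k$ is therefore a nondegenerate interior limit leaf of $u_k$. By Theorem 4.4, it has a ramp on the left.

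A ramp on the right would contradict the definition of $t_k$. Suppose there is a plateau on the right. By Lemma 3.1, $e_k$ and its first five derivatives vanish at $t_k$, and $e_k^{(6)}=\kappa_k>0$ immediately to the right. Then $e_k$ becomes positive. As long as it stays positive, $e_k^{(6)}>0$ and $e_k$ keeps increasing. Hence $e_k>0$ on $(t_k,\delta)$, contradicting $e_k(s_k^*)=0$. Only chattering remains. $\square$

**Theorem 4.6.** *For every $\Omega$, $A$ and $\alpha$ as in Section 1, the targets whose optimal control has a chattering junction form a nonempty open subset of $\mathrm C^3(\overline\Omega)$. For each of them, the function $v$ in (3.3) is nonconstant and the sum is infinite.*

*Proof.* Openness follows from Proposition 4.5. To find one such target, we modify the construction in Proposition 3.3.

Set $b=(\sum a_{ij}\partial_id\,\partial_jd)^{-2}$. Choose $0<\delta_1<\delta_2<r_0/2$ such that $e_*>0$ on $[\delta_1,\delta_2]$ and $b\,e_*(d)\le1$ on $\{0\le d\le\delta_2\}$. Let $e_0$ be the product of $e_*$ and a smooth cutoff with values in $[0,1]$ which equals one for $s\le\delta_1$ and zero for $s\ge\delta_2$. Define
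$$p=\eta\,\big(1-b\,e_0(d)\big)\nabla d,\qquad U_0(s)=\alpha\big(e_*^{(5)}(s)-s\big)\quad\text{for }|s|\le\delta_1,$$
and extend $U_0$ by its endpoint values. Then $DU_0=-\alpha\mu_*$ on $(-\delta_1,\delta_1)$, and $e_0$ vanishes on the support of this measure.

Define $u$, $g$ and $z$ by (3.5). Again $|p|\le1$ and $Du=-p\,|Du|$, so (2.1) holds. The sphere $\Gamma=\{d=0\}$ has a ramp on the inside and is a limit of isolated leaves from the outside.

By the choice of $b$, the coefficient of $e_0^{(5)}(d)$ in $AA^*g$ is $-1$. Hence
$$f=Az=\big(U_0-\alpha e_0^{(5)}\big)(d)+\sum_{j=0}^4b_j\,e_0^{(j)}(d)+\tilde b$$
with smooth functions $b_j$ and $\tilde b$. The first term is Lipschitz and equals $-\alpha d$ near $\Gamma$. Thus $f$ is Lipschitz and $z=A^{-1}f\in \mathrm C^{2,\gamma}(\overline\Omega)$. Since $e_*^{(5)}(s)=O(|s|)$, the gradient of $f$ has an essential limit at every point of $\Gamma$.

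Let $f_k$ be mollifications of a Lipschitz extension of $f$. The smooth targets $z_k=A^{-1}f_k$ satisfy (H), and Proposition 4.5 completes the proof. $\square$

By density, this open set contains polynomials. In particular, the targets whose optimal control takes finitely many values are not dense in $\mathrm C^m(\overline\Omega)$ for any $3\le m\le\infty$.

## 5. Conclusion

For targets of class $\mathrm C^{2,1}$, the solution of $(\mathcal P)$ consists of a Lipschitz part and of jumps across isolated hypersurfaces. A nonconstant Lipschitz part and infinitely many jumps occur together on an open set of $\mathrm C^3$ targets. The hypothesis of finitely many interfaces is therefore a real restriction, even for generic smooth data.

The proofs use the Euclidean norm and the smoothness of $\partial\Omega$. They do not cover the $\ell^1$ norm of the gradient, which corresponds to the componentwise box constraints in [11], or discontinuous targets. Theorem 3.2 includes leaves that are degenerate or meet the boundary, but we have not classified the behavior of the control near such leaves.

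## A. The self-similar solution

We verify the properties of $e_*$ used in Section 4 (*cf.* [20]). Let $\lambda=1/\rho>3$ and
$$p_0=\frac{3}{2\lambda^4+5\lambda^2+2},\qquad p_1=\lambda^4p_0,\qquad\pi(t)=t^2(1-t)^2\big(p_0(1-t)+(p_1-1)t+t^2\big).$$
Since $0<p_0<1<p_1<3/2$, the polynomial $\pi$ is positive on $(0,1)$ and has exactly double zeros at both endpoints. Moreover, $\pi^{(6)}=720$. Its Taylor coefficients $\pi^{(j)}/j!$ are as follows.

| $j$ | at $t=0$ | at $t=1$ |
|---|---|---|
| 2 | $p_0$ | $p_1$ |
| 3 | $p_1-3p_0-1$ | $3p_1-p_0+1$ |
| 4 | $3+3p_0-2p_1$ | $3+3p_1-2p_0$ |
| 5 | $p_1-p_0-3$ | $p_1-p_0+3$ |

We claim that
$$\pi^{(j)}(1)=\lambda^{6-j}\pi^{(j)}(0)\quad(0\le j\le4),\qquad\pi^{(5)}(0)<0<\pi^{(5)}(1).\tag{A.1}$$
The inequalities and the cases $j\le2$ are immediate. For $j=4$, the identity reads
$$3(\lambda^2-1)=p_0(\lambda^2-1)(2\lambda^4+5\lambda^2+2),$$
which holds by the definition of $p_0$. For $j=3$, it reads
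$$p_0(\lambda^7-3\lambda^4-3\lambda^3+1)=\lambda^3+1.$$
Insert $p_0$, clear the denominator, divide by $\lambda^3(\lambda+1)$, and put $x=\lambda+1/\lambda$. The identity becomes $(x+1)(x^2-2x-5)=0$, which holds for $x=1+\sqrt6$.

Now set
$$e_*(t)=\frac{(\lambda-1)^6}{720}\,\pi\Big(\frac{t-1}{\lambda-1}\Big)\qquad\text{for }1\le t\le\lambda .$$
Extend this function to $t>0$ by $e_*(\lambda t)=\lambda^6e_*(t)$, and by zero to $t\le0$. By (A.1), $e_*\in \mathrm C^4(\mathbb R)$, and $e_*^{(5)}(t)=O(|t|)$ jumps downward at each point $\lambda^j$. Between these points, $e_*^{(6)}=1$. Hence $e_*$ solves (4.1) with $\kappa=1$, where $\mu_*$ consists of the Lebesgue measure on $(-\infty,0)$ and of positive atoms at the points $\lambda^j$.
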